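\documentclass[a4paper]{article}

\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A penalty method for nonlinear semidefinite programming problems: CAKKT2 points without a \L ojasiewicz inequality and local minimizers without strict complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
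\maketitle

\begin{abstract}
Yamakawa recently gave an implementable penalty method for nonlinear semidefinite programming. Its accumulation points satisfy the second-order approximate Karush-Kuhn-Tucker (AKKT2) conditions, and they satisfy the complementarity version (CAKKT2) under a generalized Polyak-\L ojasiewicz inequality. We strengthen this theorem in two directions, still using only local solutions of twice continuously differentiable unconstrained subproblems. First, with a logarithmic term in the penalty function, every accumulation point is a CAKKT2 point, and no \L ojasiewicz-type assumption is needed. Second, with a vanishing random linear term, we obtain curvature information on the whole critical cone. With probability one, every accumulation point that attains the lower limit of the objective values and satisfies an error bound is a strict local minimizer, at which the second-order sufficient condition holds with the least-norm multiplier. The error bound can also hold at saddle points and maximizers, and neither a constraint qualification nor strict complementarity is assumed. Examples show that both conclusions fail for the earlier method.
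\end{abstract}

\section{Introduction} \label{sec:intro}
The subject of this paper is the nonlinear semidefinite programming problem (NSDP)
\begin{align} \label{NSDP}
\mathop{\rm minimize}_{x \in \R^{n}} ~~ f(x) \qquad \mbox{subject to} ~~ g(x) = 0, ~ G(x) \succeq O.
\end{align}
Here $\S^{d}$ is the space of real symmetric matrices of order $d$, and $M \succeq O$ means that $M$ lies in the positive semidefinite cone $\S^d_+$. The only standing assumption is that $f \colon \R^{n} \to \R$, $g \colon \R^{n} \to \R^{m}$, and $G \colon \R^{n} \to \S^{d}$ are of class $C^2$.

Without a constraint qualification (CQ), a minimizer of~\eqref{NSDP} need not be a Karush-Kuhn-Tucker (KKT) point. Convergence theorems are then stated in terms of sequential conditions, such as the approximate KKT (AKKT) and complementarity AKKT (CAKKT) conditions~\cite{AFHSS24,AHV20,AMS10}. Li, Yamakawa, and Fukuda~\cite{LYF25} extended the second-order versions, AKKT2 and CAKKT2, from nonlinear programming (NLP; see~\cite{Ha18}) to NSDPs. Yamakawa~\cite{Ya25} then introduced a $C^2$ penalty function, which can be minimized by ordinary trust region methods. His main result~\cite[Theorem~2]{Ya25} states that the accumulation points of the resulting method are AKKT2 points, and that they are CAKKT2 points if the infeasibility measure satisfies a generalized Polyak-\L ojasiewicz inequality.

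This result has two limitations. The first is the \L ojasiewicz-type assumption, which goes back to~\cite{AMS10} and can fail for $C^2$ data. The second is that CAKKT2 tests curvature only on a subspace. If strict complementarity fails, the limit can be a strict local \emph{maximizer}, even for a polynomial objective and one linear constraint. Gould and Toint~\cite{GT99} found such a loss of curvature information for barrier methods, and Andreani and Secchin~\cite{AS18} found it for augmented Lagrangian methods. Accordingly, the interior-point method of~\cite{AOT23} for NSDPs and the recent augmented Lagrangian analysis of~\cite{AHRS26} for NLP guarantee the weak second-order condition, which concerns a subspace of the critical cone (see also~\cite{FHM23}).

Several approaches go beyond the weak condition. For NLP, stronger sequential conditions are proposed in~\cite{FHS23,LYFY25}, and Fischer, Haeser, and Silveira~\cite{FHS23} derive semidefiniteness on the whole critical cone under additional conditions. The sequential conditions alone do not exclude maximizers (Example~\ref{ex:max}). For linear constraints, Nouiehed, Lee, and Razaviyayn~\cite{NLR18} use global solutions of nonconvex constrained quadratic subproblems. Avoidance of saddle points by random noise~\cite{Pe90} has been extended to constrained problems with an active manifold~\cite{DDJ21}, a structure that corresponds to strict complementarity.

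We address both limitations by modifying the method of~\cite{Ya25}. The new penalty function contains the logarithm of the infeasibility measure. This forces complementarity, while concavity of the logarithm preserves the second-order information. Hence every accumulation point is a CAKKT2 point for arbitrary $C^2$ data. In addition, each iteration solves one more subproblem, to first-order accuracy, with a random linear term whose size decreases geometrically. Consider an accumulation point that attains the lower limit of the objective values and satisfies an error bound; in the unconstrained case, this bound just means that the Hessian is nonsingular. We prove that, with probability one, every such point satisfies the second-order \emph{sufficient} condition on the \emph{whole} critical cone with a \emph{single} multiplier. This requires no CQ, no uniqueness of multipliers, and no strict complementarity, and the method never tests copositivity. For bounded iterates, the restriction on the objective value is automatically satisfied under the Robinson CQ.

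Section~\ref{sec:pre} fixes notation and recalls the optimality conditions. Section~\ref{sec:penalty} defines and analyzes the penalty function. Section~\ref{sec:method} contains the method, the main theorem, and two examples. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries} \label{sec:pre}
We first collect notation and then state the optimality conditions used later.

\subsection{Mathematical notation}
Vectors carry the Euclidean norm, and matrices carry the inner product $\langle V,W\rangle = \tr(V^\top W)$ and the Frobenius norm. The closed ball with center $x$ and radius $\nu$ is $B(x,\nu)$. For $M \in \S^d$, we write $\lambda_j(M)$ for its eigenvalues, $M^\dagger$ for its Moore-Penrose inverse, and $[M]_+$ for its projection onto $\S^d_+$. Derivatives are denoted by $\D$ and adjoints by an asterisk. For $e = (v,M) \in \R^m \times \S^d$, let
\begin{align*}
\Vert e \Vert_4 \coloneqq \Big( \Vert v \Vert^4 + \sum_{j} |\lambda_j(M)|^4 \Big)^{1/4}, \qquad
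\Vert e \Vert_* \coloneqq \Big( \Vert v \Vert^{4/3} + \sum_{j} |\lambda_j(M)|^{4/3} \Big)^{3/4}.
\end{align*}
These norms satisfy H\"older's inequality $|\langle e,e' \rangle| \leq \Vert e \Vert_* \Vert e' \Vert_4$, and $\Vert \cdot \Vert_*^{4/3}$ is strictly convex. The letter $\K$ denotes an infinite set of indices. Once $\K$ is given, limits and the symbols $O(\cdot)$ and $o(\cdot)$ refer to $k \to \infty$ in $\K$.

\subsection{Optimality conditions}
Put $c(x) \coloneqq (g(x),G(x))$ and $L(x,\omega) \coloneqq f(x) - \langle \omega, c(x) \rangle$ for $\omega = (y,Z) \in \R^m \times \S^d$. A feasible point $\bar x$ is a KKT point if
\begin{align*}
\M(\bar x) \coloneqq \{ \omega = (y,Z); \, \nabla_x L(\bar x,\omega) = 0, \, Z \succeq O, \, \langle Z, G(\bar x) \rangle = 0 \}
\end{align*}
is nonempty. In that case $\Vert \cdot \Vert_*$ has a unique minimizer over this closed convex set, which we call the \emph{least-norm multiplier}. The Robinson CQ (RCQ) holds at $\bar x$ if $0$ is an interior point of $c(\bar x) + \D c(\bar x) \R^n - \{0\} \times \S^d_+$.

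The sigma-term is the matrix $\sigma(x,Z) \in \S^n$ determined by
\begin{align*}
h^\top \sigma(x,Z) h = 2 \langle Z, H G(x)^\dagger H \rangle, \qquad H = \D G(x) h.
\end{align*}
Given a feasible point $\bar x$, we write matrices in $2 \times 2$ block form with respect to an orthonormal basis in which $G(\bar x) = {\rm diag}(\Sigma, O)$ with $\Sigma$ positive definite. Empty blocks are ignored. The critical cone is
\begin{align*}
C(\bar x) \coloneqq \{ h \in \R^n; \, \langle \nabla f(\bar x), h \rangle = 0, \, \D g(\bar x) h = 0, \, [\D G(\bar x) h]_{22} \succeq O \}.
\end{align*}
If $(\bar y,\bar Z) \in \M(\bar x)$, then $\bar Z = {\rm diag}(O,\bar Z_{22})$, and the last two conditions imply $\langle \nabla f(\bar x), h \rangle \geq 0$. At a KKT point, the first condition may therefore be replaced by $\langle \nabla f(\bar x), h \rangle \leq 0$.

For $x$ near $\bar x$, let the columns of $U$ be orthonormal eigenvectors for the $\dim {\rm Ker}\, G(\bar x)$ smallest eigenvalues of $G(x)$. The perturbed critical subspace is $S(x,\bar x) \coloneqq \{ h; \, \D g(x) h = 0, \, U^\top (\D G(x) h) U = O \}$.

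\begin{definition}[\cite{LYF25,Ya25}]
A feasible point $\bar x$ is a CAKKT point if there are $x_k \to \bar x$ and $\omega_k = (y_k,Z_k)$ with $Z_k \succeq O$ such that
\begin{align} \label{eq:CAKKT}
\nabla_x L(x_k,\omega_k) \to 0, \qquad G(x_k) Z_k + Z_k G(x_k) \to O.
\end{align}
It is a CAKKT2 point, with CAKKT2 sequence $\{(x_k,y_k,Z_k,\varepsilon_k)\}$, if in addition $0 < \varepsilon_k \to 0$ and
\begin{align} \label{eq:curv}
h^\top \big( \nabla^2_{xx} L(x_k,\omega_k) + \sigma(x_k,Z_k) \big) h \geq - \varepsilon_k \Vert h \Vert^2
\end{align}
for all large $k$ and all $h \in S(x_k,\bar x)$. AKKT2 points are defined by replacing the second limit in~\eqref{eq:CAKKT} with the following requirement: some orthonormal eigenbases of $Z_k$ converge to an eigenbasis of $G(\bar x)$, and the eigenvalues of $Z_k$ matched with positive eigenvalues of $G(\bar x)$ vanish for large $k$.
\end{definition}

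We will prove~\eqref{eq:curv} on a subspace that does not depend on $\bar x$. Let $T(x)$ consist of all $h$ such that $\D g(x) h = 0$ and $u^\top (\D G(x) h) u' = 0$ whenever $u$ and $u'$ are eigenvectors of $G(x)$ with eigenvalues $\lambda \leq 0$ and $\lambda' < 0$. For $x$ near $\bar x$, such eigenvectors lie in the range of $U$, and so $S(x,\bar x) \subset T(x)$. This is a matrix version of the subspace used for NLP in~\cite{LYFY25}.

\begin{definition}
The second-order sufficient condition (SOSC) holds at $\bar x$ with $\bar\omega = (\bar y,\bar Z) \in \M(\bar x)$ if
\begin{align*}
h^\top \big( \nabla^2_{xx} L(\bar x,\bar\omega) + \sigma(\bar x,\bar Z) \big) h > 0 \qquad \forall h \in C(\bar x) \setminus \{0\}.
\end{align*}
\end{definition}

The next lemma is standard~\cite{BS00}. We include the proof to make clear that it needs no CQ.

\begin{lemma} \label{lem:growth}
Under SOSC, there is $\alpha > 0$ such that $f(x) \geq f(\bar x) + \alpha \Vert x - \bar x \Vert^2$ for all feasible $x$ near $\bar x$.
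\end{lemma}

\begin{proof}
Otherwise there are feasible points $u_j = \bar x + t_j h_j$ with $t_j \downarrow 0$, $h_j \to h \neq 0$, and $f(u_j) \leq f(\bar x) + o(t_j^2)$. Then $h \in C(\bar x)$. With $H = \D G(\bar x) h$, the Schur complement inequality for $G(u_j) \succeq O$ gives $[G(u_j)]_{22} \succeq t_j^2 H_{21} \Sigma^{-1} H_{12} + o(t_j^2)$. Therefore
\begin{align*}
f(u_j) - f(\bar x) = L(u_j,\bar\omega) - L(\bar x,\bar\omega) + \langle \bar Z, G(u_j) \rangle \geq \tfrac12 t_j^2 h^\top \big( \nabla^2_{xx} L(\bar x,\bar\omega) + \sigma(\bar x,\bar Z) \big) h + o(t_j^2),
\end{align*}
which is a contradiction.
\end{proof}

\section{A twice continuously differentiable logarithmic penalty function} \label{sec:penalty}
The method of~\cite{Ya25} minimizes
\begin{align} \label{eq:Yam}
\Phi(x;\gamma) \coloneqq f(x) + \frac{\gamma}{2} \Vert g(x) \Vert^2 + \frac{\gamma}{4} \tr( [-G(x)]_+^4 ).
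\end{align}
We keep the quartic matrix term and use the same power for the equality constraints. Define
\begin{gather*}
p(v,M) \coloneqq \tfrac14 \Vert v \Vert^4 + \tfrac14 \tr([-M]_+^4), \qquad \P(x) \coloneqq p(c(x)), \\
e(x) \coloneqq (g(x), -[-G(x)]_+), \qquad r(x) \coloneqq \Vert e(x) \Vert_4 .
\end{gather*}
Thus $c(x) = e(x) + (0,[G(x)]_+)$ and $\P(x) = p(e(x)) = \frac14 r(x)^4$. Fix $\gamma_0 > 1$ and $\theta > 1$, and put
\begin{align*}
\gamma_k \coloneqq \theta^k \gamma_0, \qquad s_k \coloneqq \gamma_k^{-1}, \qquad \tau_k \coloneqq (\log \gamma_k)^{-1/2}, \qquad \rho_k \coloneqq \gamma_k + \gamma_k^5 .
\end{align*}
Our penalty function is
\begin{align*}
\F_k(x) \coloneqq f(x) + \varphi_k(\P(x)), \qquad \varphi_k(t) \coloneqq \gamma_k t + \tau_k \log \Big( 1 + \frac{\gamma_k^5 t}{\tau_k} \Big) \quad (t \geq 0).
\end{align*}
Nonlinear transformations of a penalty term are familiar from the theory of exact penalties; see, for example, \cite{Do18}. Here the logarithm serves to bound $t \varphi_k'(t)$, and the linear term retains the growth of~\eqref{eq:Yam} far from the feasible set. Since $\varphi_k$ is concave with $\varphi_k(0) = 0$ and $\varphi_k'(0) = \rho_k$, we have
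\begin{align*}
f \leq \F_k \leq \E_k \coloneqq f + \rho_k \P .
\end{align*}
The function $\E_k$ is used only in the analysis. We start with known properties of $p$.

\begin{lemma} \label{lem:p}
\begin{itemize}
\item[(a)] The function $p$ is convex. Moreover, $p(v,Q^\top M Q) = p(v,M)$ for orthogonal $Q$, and $p(v,M+X) \leq p(v,M)$ for $X \succeq O$.
\item[(b)] The function $p$ is of class $C^2$, with $\nabla p(v,M) = (\Vert v \Vert^2 v, -[-M]_+^3)$ and $\Vert \D^2 p(e) \Vert \leq 3 \Vert e \Vert^2$. If $H_{ij}$ are the entries of $H \in \S^d$ in an orthonormal eigenbasis of $M$ with eigenvalues $\lambda_i$, then
\begin{align*}
\D^2 p(v,M)[(0,H),(0,H)] = \sum_{i,j} \Gamma_{ij} H_{ij}^2, \qquad \Gamma_{ij} \coloneqq \frac{[-\lambda_i]_+^3 - [-\lambda_j]_+^3}{\lambda_j - \lambda_i},
\end{align*}
where $\Gamma_{ij} \coloneqq 3 [-\lambda_i]_+^2$ if $\lambda_i = \lambda_j$.
\end{itemize}
\end{lemma}

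\begin{proof}
The matrix part of $p$ is a symmetric convex function of the eigenvalues, and hence is convex~\cite{Le96}. It is nonincreasing in each eigenvalue, which gives the rest of~(a). The differentiability and the formulas in~(b) are \cite[Lemmas~2--4]{Ya25}. The norm bound follows from $0 \leq \Gamma_{ij} \leq 3 \Vert M \Vert^2$ and the bound $3\Vert v \Vert^2$ for the Hessian of $\frac14 \Vert v \Vert^4$.
\end{proof}

We define the effective penalty parameter and the multiplier estimate by
\begin{align*}
\mu_k(x) \coloneqq \varphi_k'(\P(x)) \in [\gamma_k, \rho_k], \qquad
\omega_k(x) \coloneqq - \mu_k(x) \nabla p(c(x)) = \mu_k(x) \big( -\Vert g(x) \Vert^2 g(x), \, [-G(x)]_+^3 \big).
\end{align*}
Direct computation gives
\begin{align} \label{eq:norms}
\Vert \omega_k(x) \Vert_* = \mu_k(x) r(x)^3 \leq 2 s_k^{-5} r(x)^3, \qquad - \langle \omega_k(x), c(x) \rangle = \Vert \omega_k(x) \Vert_* \, r(x) = 4 \mu_k(x) \P(x).
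\end{align}
The next lemma shows that the logarithm does not harm the second-order information. Its comparison with the sigma-term follows~\cite[Lemma~6]{Ya25}.

\begin{lemma} \label{lem:second}
The function $\F_k$ is of class $C^2$. For $x \in \R^n$ and $\omega = (y,Z) = \omega_k(x)$, we have $\nabla \F_k(x) = \nabla f(x) + \mu_k(x) \nabla \P(x) = \nabla_x L(x,\omega)$ and
\begin{align*}
h^\top \nabla^2 \F_k(x) h \leq h^\top \big( \nabla^2_{xx} L(x,\omega) + \sigma(x,Z) \big) h \qquad \forall h \in T(x).
\end{align*}
\end{lemma}

\begin{proof}
Smoothness and the gradient formula follow from the chain rule. Let $h \in T(x)$, $H = \D G(x) h$, and $\mu = \mu_k(x)$, and use the notation of Lemma~\ref{lem:p}(b) with $M = G(x)$. Since $\varphi_k'' \leq 0$ and $\D c(x) h = (0,H)$,
\begin{align*}
h^\top \nabla^2 \F_k(x) h \leq h^\top ( \nabla^2 f(x) + \mu \nabla^2 \P(x) ) h = h^\top \nabla^2_{xx} L(x,\omega) h + \mu \sum_{i,j} \Gamma_{ij} H_{ij}^2 .
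\end{align*}
We have $\Gamma_{ij} = 0$ if $\lambda_i, \lambda_j \geq 0$, and $H_{ij} = H_{ji} = 0$ if $\lambda_i \leq 0$ and $\lambda_j < 0$. Hence
\[
\mu \sum_{i,j} \Gamma_{ij} H_{ij}^2 = 2 \mu \sum_{\lambda_i > 0 > \lambda_j} \frac{|\lambda_j|^3}{\lambda_i + |\lambda_j|} H_{ij}^2 \leq 2 \mu \sum_{\lambda_i > 0 > \lambda_j} \frac{|\lambda_j|^3}{\lambda_i} H_{ij}^2 = h^\top \sigma(x,Z) h . \qedhere
\]
\end{proof}

The matrix part of $\omega_k(x)$ is positive semidefinite and orthogonal to $[G(x)]_+$. Consequently, for feasible $\bar x$,
\begin{align} \label{eq:cluster}
u_k \to \bar x, ~~ \nabla \F_k(u_k) \to 0 \quad \Longrightarrow \quad \mbox{all accumulation points of } \{ \omega_k(u_k) \} \mbox{ lie in } \M(\bar x).
\end{align}
Item~(a) of the next lemma takes the place of the \L ojasiewicz inequality.

\begin{lemma} \label{lem:bounded}
Let $\{u_k\}_{k \in \K}$ be a sequence for which $\varphi_k(\P(u_k))$ is bounded. Then:
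\begin{itemize}
\item[(a)] $r(u_k) = o(s_k)$ and $\Vert \omega_k(u_k) \Vert_* \, r(u_k) \to 0$;
\item[(b)] $\F_{k+1}(u_k) \leq \F_k(u_k) + o(1)$;
\item[(c)] if $\omega_k(u_k)$ is bounded, then $r(u_k) = O(s_k^{5/3})$, $\E_k(u_k) = \F_k(u_k) + o(s_k^2)$, and $\rho_k / \mu_k(u_k) = 1 + o(s_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t_k \coloneqq \gamma_k^5 \P(u_k)/\tau_k$, so that $\mu_k(u_k) = \gamma_k + \gamma_k^5/(1+t_k)$. There is $\Delta$ with $\tau_k \log(1+t_k) \leq \Delta$. Hence
\begin{align*}
\gamma_k^4 \P(u_k) = \tau_k t_k / \gamma_k \leq \tau_k \exp \big( \Delta \sqrt{\log \gamma_k} - \log \gamma_k \big) \to 0,
\end{align*}
that is, $r(u_k) = o(s_k)$. By~\eqref{eq:norms},
\begin{align} \label{eq:compl}
\tfrac14 \Vert \omega_k(u_k) \Vert_* \, r(u_k) = \gamma_k \P(u_k) + \tau_k \frac{t_k}{1+t_k} \to 0 .
\end{align}
This proves~(a).

For $b \geq 0$, the function $\tau \mapsto \tau \log(1 + b/\tau)$ is nondecreasing. Since $\tau_{k+1} \leq \tau_k$, we obtain
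\begin{align*}
\varphi_{k+1}(\P(u_k)) \leq \theta \gamma_k \P(u_k) + \tau_k \log(1 + \theta^5 t_k) \leq \varphi_k(\P(u_k)) + (\theta - 1) \gamma_k \P(u_k) + 5 \tau_k \log \theta ,
\end{align*}
and (b) follows.

If $\omega_k(u_k)$ is bounded, the left-hand side of~\eqref{eq:compl} is $o(s_k)$. As $s_k/\tau_k \to 0$, we get $t_k \to 0$. Thus $\mu_k(u_k) \geq \gamma_k^5/2$ for large $k$, and \eqref{eq:norms} gives $r(u_k)^3 = O(s_k^5)$. In turn, $t_k = O(s_k^{5/3}/\tau_k) = o(s_k)$. The remaining claims follow from
\[
0 \leq \E_k(u_k) - \F_k(u_k) = \tau_k ( t_k - \log(1+t_k) ) \leq \tau_k t_k^2, \qquad 0 \leq \rho_k - \mu_k(u_k) = \frac{\gamma_k^5 t_k}{1+t_k} \leq t_k \mu_k(u_k). \qedhere
\]
\end{proof}

The exponent $5$ places the constraint violation $s_k^{5/3}$ strictly between $s_k^2$ and $s_k$. Because of this, perturbations of size $s_k$ do not change the limit of the multiplier estimates, even if $\M(\bar x)$ is unbounded. In the remaining proofs we write $s$ for $s_k$.

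\begin{lemma} \label{lem:mult}
Let $\bar x$ be a KKT point with least-norm multiplier $\bar\omega$. Suppose that, for $k \in \K$, the values $\varphi_k(\P(u_k))$ are bounded, $u_k = \bar x + O(s_k)$, and $\nabla \F_k(u_k) = O(s_k)$. Then
\begin{align*}
\omega_k(u_k) \to \bar\omega, \quad - \rho_k \nabla p(c(u_k)) \to \bar\omega, \quad \E_k(u_k) = \F_k(u_k) + o(s_k^2), \quad \nabla \E_k(u_k) = \nabla \F_k(u_k) + o(s_k).
\end{align*}
\end{lemma}

\begin{proof}
Write $\omega = \omega_k(u_k)$ and $r = r(u_k)$. We have $\langle \bar\omega, c(\bar x) \rangle = 0$, $\langle \omega, c(\bar x) \rangle \geq 0$, and $\langle \bar\omega, c(u_k) \rangle \geq \langle \bar\omega, e(u_k) \rangle \geq - \Vert \bar\omega \Vert_* r$. Together with~\eqref{eq:norms}, these give
\begin{align*}
( \Vert \omega \Vert_* - \Vert \bar\omega \Vert_* ) \, r \leq \langle \bar\omega - \omega, c(u_k) - c(\bar x) \rangle = \big( L(u_k,\omega) - L(\bar x,\omega) \big) - \big( L(u_k,\bar\omega) - L(\bar x,\bar\omega) \big).
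\end{align*}
Expand the first difference at $u_k$, where $\nabla_x L(u_k,\omega) = O(s)$, and the second at $\bar x$, where $\nabla_x L(\bar x,\bar\omega) = 0$. The right-hand side is then at most $\beta (1 + \Vert \omega \Vert_*) s^2$ for a constant $\beta$.

If $r \geq s^{7/4}$, it follows that $\Vert \omega \Vert_* \leq \Vert \bar\omega \Vert_* + \beta s^{1/4} (1 + \Vert \omega \Vert_*)$. If $r < s^{7/4}$, then $\Vert \omega \Vert_* \leq 2 s^{1/4}$ by~\eqref{eq:norms}. Thus $\limsup \Vert \omega_k(u_k) \Vert_* \leq \Vert \bar\omega \Vert_*$. By~\eqref{eq:cluster} and the uniqueness of the least-norm multiplier, $\omega_k(u_k) \to \bar\omega$.

The other claims follow from Lemma~\ref{lem:bounded}(c) and the identities $-\rho_k \nabla p(c(u_k)) = (\rho_k/\mu_k(u_k)) \, \omega_k(u_k)$ and $\nabla \E_k - \nabla \F_k = (\rho_k/\mu_k - 1)(\nabla \F_k - \nabla f)$.
\end{proof}

We next show that, at the scale $s_k$, the function $\E_k$ behaves like a quadratic form restricted to the critical cone. This is an analogue, for a sequence of penalty functions, of second-order epi-differentiability~\cite{Ro88}.

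\begin{lemma} \label{lem:expand}
Let $\bar x$ be a KKT point, let $\bar\omega = (\bar y,\bar Z) \in \M(\bar x)$, and put
\begin{align} \label{eq:A}
A \coloneqq \nabla^2_{xx} L(\bar x,\bar\omega) + \sigma(\bar x,\bar Z), \qquad q(h) \coloneqq h^\top A h .
\end{align}
Suppose that $u_k \to \bar x$, $\tilde\omega_k \coloneqq - \rho_k \nabla p(c(u_k)) \to \bar\omega$, and $h_k \to h$ along $\K$. Then:
\begin{itemize}
\item[(a)] $\E_k(u_k + s_k h_k) \geq \E_k(u_k) + s_k \langle \nabla \E_k(u_k), h_k \rangle + \frac12 s_k^2 q(h) + o(s_k^2)$.
\end{itemize}
If moreover $u_k = \bar x + o(s_k)$, then:
\begin{itemize}
\item[(b)] $\E_k(u_k + s_k z) \leq \E_k(u_k) + \frac12 s_k^2 q(z) + o(s_k^2)$ for each $z \in C(\bar x)$;
\item[(c)] if $\E_k(u_k + s_k h_k) \leq \E_k(u_k) + O(s_k^2)$, then $r(u_k + s_k h_k) = o(s_k)$ and $h \in C(\bar x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\bar G = G(\bar x)$, $H = \D G(\bar x) h$, $u_k' = u_k + s h_k$, and $\tilde\omega_k = (\tilde y_k, \tilde Z_k)$. Since $\rho_k r(u_k)^3 = \Vert \tilde\omega_k \Vert_*$ is bounded, $r(u_k) = O(s^{5/3})$.

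(a) The matrix $\Omega \coloneqq H \bar G^\dagger - \bar G^\dagger H$ is skew-symmetric, so $Q_k \coloneqq \exp(s \Omega)$ is orthogonal. Let $M_k \coloneqq G(u_k')$. By Lemma~\ref{lem:p}(a), $\P(u_k') = p(g(u_k'), Q_k^\top M_k Q_k)$. The gradient inequality for $p$ at $c(u_k)$ therefore yields
\begin{align} \label{eq:lower}
\E_k(u_k') - \E_k(u_k) \geq L(u_k',\tilde\omega_k) - L(u_k,\tilde\omega_k) - \langle \tilde Z_k, Q_k^\top M_k Q_k - M_k \rangle .
\end{align}
Since $\nabla_x L(u_k,\tilde\omega_k) = \nabla \E_k(u_k)$, Taylor's theorem gives
\begin{align*}
L(u_k',\tilde\omega_k) - L(u_k,\tilde\omega_k) &= s \langle \nabla \E_k(u_k), h_k \rangle + \tfrac12 s^2 h^\top \nabla^2_{xx} L(\bar x,\bar\omega) h + o(s^2), \\
Q_k^\top M_k Q_k - M_k &= s ( M_k \Omega - \Omega M_k ) + \tfrac12 s^2 ( \bar G \Omega^2 - 2 \Omega \bar G \Omega + \Omega^2 \bar G ) + o(s^2).
\end{align*}
Here $M_k = G(u_k) + s H + o(s)$. The matrices $\tilde Z_k$ and $G(u_k)$ commute, so $\langle \tilde Z_k, G(u_k) \Omega - \Omega G(u_k) \rangle = 0$. Using also $\bar Z \bar G = O$, we find
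\begin{align*}
\langle \tilde Z_k, Q_k^\top M_k Q_k - M_k \rangle = s^2 \big( \tr(\bar Z H \Omega) - \tr(\bar Z \Omega H) - \tr(\bar Z \Omega \bar G \Omega) \big) + o(s^2).
\end{align*}
Let $\chi \coloneqq \langle \bar Z, H \bar G^\dagger H \rangle = \frac12 h^\top \sigma(\bar x,\bar Z) h$. Since $\Omega \bar Z = - \bar G^\dagger H \bar Z$ and $\bar Z \Omega = \bar Z H \bar G^\dagger$, the three traces equal $-\chi$, $\chi$, and $-\chi$, respectively. The last display thus equals $- s^2 \chi + o(s^2)$, and~\eqref{eq:lower} gives~(a).

(b) Let $N \coloneqq \D G(\bar x) z$, fix $\eta > 0$, and define
\begin{align*}
Y_k \coloneqq [G(u_k)]_+ + s N + s^2 ( N \bar G^\dagger N + \eta I ).
\end{align*}
We have $O \preceq [G(u_k)]_+ = \bar G + o(s)$ and $N_{22} \succeq O$. Hence
\begin{align*}
[Y_k]_{11} \to \Sigma, \qquad [Y_k]_{12} = s N_{12} + o(s), \qquad [Y_k]_{22} \succeq s^2 ( N_{21} \Sigma^{-1} N_{12} + \eta I ).
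\end{align*}
The Schur complement of $[Y_k]_{11}$ is thus at least $\eta s^2 I + o(s^2)$, and so $Y_k \succeq O$ for large $k$. Since $\D c(u_k) z = (0,N) + o(s)$, we can write
\begin{align*}
c(u_k + s z) = e(u_k) + s^2 b_k + (0,Y_k), \qquad b_k \to b \coloneqq \tfrac12 \D^2 c(\bar x)[z,z] - (0, N \bar G^\dagger N + \eta I).
\end{align*}
Lemma~\ref{lem:p} and the identity $\nabla p(e(u_k)) = \nabla p(c(u_k))$ now give
\begin{align*}
\rho_k \P(u_k + s z) \leq \rho_k \, p( e(u_k) + s^2 b_k ) = \rho_k \P(u_k) - s^2 \langle \tilde\omega_k, b_k \rangle + O \big( \rho_k ( r(u_k) + s^2 )^2 s^4 \big).
\end{align*}
The remainder is $O(s^{7/3})$. Also $\langle \nabla f(u_k), z \rangle = o(s)$, so $f(u_k + s z) = f(u_k) + \frac12 s^2 z^\top \nabla^2 f(\bar x) z + o(s^2)$. Adding these estimates, we obtain
\begin{align*}
\limsup \frac{\E_k(u_k + s z) - \E_k(u_k)}{s^2} \leq \tfrac12 z^\top \nabla^2 f(\bar x) z - \langle \bar\omega, b \rangle = \tfrac12 q(z) + \eta \tr \bar Z .
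\end{align*}
Letting $\eta \downarrow 0$ proves~(b).

(c) Since $\rho_k \P(u_k) = O(s^{5/3})$, we have $\E_k(u_k) = f(\bar x) + o(s)$. The hypothesis then gives $s \langle \nabla f(\bar x), h \rangle + \rho_k \P(u_k') \leq o(s)$. Therefore $\langle \nabla f(\bar x), h \rangle \leq 0$ and $\P(u_k') = O(s^6)$, so that $r(u_k') = o(s)$. As $c(u_k') = c(\bar x) + s \D c(\bar x) h + o(s)$, the last estimate implies $\D g(\bar x) h = 0$ and $H_{22} \succeq O$. Thus $h \in C(\bar x)$.
\end{proof}

\section{A penalty method for second-order stationary points and local minimizers} \label{sec:method}
We first state the condition under which accumulation points will be shown to be local minimizers. It plays no role in the CAKKT2 result.

\begin{definition}
A feasible point $\bar x$ satisfies the \emph{error bound condition} (EBC) if there are $\kappa, \nu > 0$ such that
\begin{align} \label{eq:EBC}
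\Vert x - \bar x \Vert \leq \kappa \big( \Vert \nabla f(x) + \mu \nabla \P(x) \Vert + r(x) \big) \qquad \forall x \in B(\bar x,\nu), ~ \forall \mu \geq \kappa .
\end{align}
\end{definition}

\begin{remark} \label{rem:EBC}
Every $x$ is a KKT point of the perturbed problem of minimizing $f - \langle a, \cdot \rangle$ subject to $g = b$ and $G + W \succeq O$, where $(a,b,W) = (\nabla f(x) + \mu \nabla \P(x), g(x), [-G(x)]_+)$. Hence EBC follows from isolated calmness of the stationary point mapping, that is, from the property that perturbed KKT points near $\bar x$ lie within $O(\Vert (a,b,W) \Vert)$ of $\bar x$.

EBC says nothing about the sign of the curvature. At a stationary point of an unconstrained problem, it is equivalent to nonsingularity of the Hessian. It does not imply RCQ, as $f(x) = x^2$, $G(x) = -x^2$ shows, nor strict complementarity, as Example~\ref{ex:max} shows. Conversely, the strict Robinson CQ and SOSC together imply isolated calmness~\cite{DSZ17}. Under that CQ, therefore, EBC is necessary for the conclusion of Theorem~\ref{thm:main}(ii) below.
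\end{remark}

The method is stated as Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{~(Logarithmic penalty method with vanishing linear perturbations)} \label{algo}
\begin{algorithmic}[1]
\State Fix $\gamma_0 > 1$ and $\theta > 1$. Take a bounded sequence $\{v_k\}$ for which $\gamma_k^5 \P(v_k)$ is bounded, for instance a constant feasible point. Put $\widehat x_0 \coloneqq v_0$ and $k \coloneqq 0$.
\State Apply a trust region method to $\F_k$, starting from $\widehat x_k$, to find $x_k$ with
\begin{equation} \label{eq:step2}
\F_k(x_k) \leq \F_k(\widehat x_k), \qquad \Vert \nabla \F_k(x_k) \Vert \leq s_k^2, \qquad \nabla^2 \F_k(x_k) + s_k^2 I \succeq O.
\end{equation}
\State Draw $\xi_k$ uniformly from $B(0,1)$, independently of the past, and let $\G_k(x) \coloneqq \F_k(x) - s_k \langle \xi_k, x - x_k \rangle + \frac14 \Vert x - x_k \Vert^4$. Apply a descent method to $\G_k$, starting from $x_k$, to find $w_k$ with
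\begin{equation} \label{eq:step3}
\G_k(w_k) \leq \G_k(x_k), \qquad \Vert \nabla \G_k(w_k) \Vert \leq s_k^2 .
\end{equation}
\State Let $\widehat x_{k+1}$ minimize $\F_{k+1}$ over $\{ v_{k+1}, x_k, w_k \}$. Increase $k$ by one and return to Step~2.
\end{algorithmic}
\end{algorithm}

\begin{remark} \label{rem:well}
Suppose that all level sets of $f + \gamma_0 \P$ are bounded. This is the case if $\Phi(\,\cdot\,;\gamma_0)$ has the same property, because $\frac14 \Vert g \Vert^4 \geq \frac12 \Vert g \Vert^2 - \frac14$. Since $\G_k + 1 \geq \F_k \geq f + \gamma_0 \P$, both subproblems then have $C^2$ objectives with compact level sets. A trust region method converging to second-order points~\cite[Chapter~4]{NW06} therefore completes Steps~2 and~3 in finitely many iterations. Moreover, $\{x_k\}$ and $\{w_k\}$ are bounded, because $\G_k(w_k) \leq \F_k(x_k) \leq \E_k(v_k)$ and the last quantity is bounded.

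The analysis uses only~\eqref{eq:step2} and~\eqref{eq:step3}, so any measurable choice of $x_k$ and $w_k$ is allowed. The points $v_k$ generalize the feasible restart point of~\cite{LYFY25,Ya25}, and they need not be feasible.
\end{remark}

A generic \emph{fixed} perturbation is classically known to regularize a nonlinear program~\cite{SR79}. The perturbations in Step~3 vanish, and our conclusions concern the unperturbed problem. From now on, $\{x_k\}$ and $\{w_k\}$ are generated by Algorithm~\ref{algo}, and $\omega_k = (y_k,Z_k) \coloneqq \omega_k(x_k)$. Three lemmas precede the main theorem.

\begin{lemma} \label{lem:iter}
Suppose that $x_k \to \bar x$ along $\K$.
\begin{itemize}
\item[(a)] The values $\varphi_k(\P(x_k))$, $k \in \K$, are bounded, and $\bar x$ is feasible.
\item[(b)] If $\bar x$ satisfies EBC, then it is a KKT point. With its least-norm multiplier $\bar\omega$, we have
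\begin{gather*}
x_k = \bar x + o(s_k), \qquad \omega_k \to \bar\omega, \qquad - \rho_k \nabla p(c(x_k)) \to \bar\omega, \\
\F_k(x_k) \to f(\bar x), \qquad \E_k(x_k) = \F_k(x_k) + o(s_k^2), \qquad \nabla \E_k(x_k) = o(s_k).
\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
We have $0 \leq \varphi_k(\P(x_k)) \leq \E_k(v_k) - f(x_k)$, and the right-hand side is bounded on $\K$. Lemma~\ref{lem:bounded}(a) gives $r_k \coloneqq r(x_k) = o(s)$. This proves~(a).

Under EBC, \eqref{eq:step2} and $\mu_k(x_k) \geq \gamma_k$ yield $\Vert x_k - \bar x \Vert \leq \kappa (s^2 + r_k) = o(s)$ for large $k$. Suppose that $\Vert \omega_k \Vert_* \to \infty$ along a subsequence. By~\eqref{eq:norms}, $r_k \geq s^{5/3} \geq s^2$ for large $k$ in that subsequence, and hence $\Vert x_k - \bar x \Vert \leq 2 \kappa r_k$. The vector $\D c(x_k)^* \omega_k = \nabla f(x_k) - \nabla \F_k(x_k)$ is bounded, so
\begin{align*}
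\Vert \omega_k \Vert_* r_k \leq \langle \omega_k, c(\bar x) - c(x_k) \rangle = \langle \D c(x_k)^* \omega_k, \bar x - x_k \rangle + O( \Vert \omega_k \Vert_* r_k^2 ) = O(r_k) + O( \Vert \omega_k \Vert_* r_k^2 ).
\end{align*}
Division by $\Vert \omega_k \Vert_* r_k$ gives $1 \leq o(1)$, a contradiction. Thus $\{\omega_k\}_{k \in \K}$ is bounded, and $\bar x$ is a KKT point by~\eqref{eq:cluster}. By Lemma~\ref{lem:bounded}(c), $0 \leq \F_k(x_k) - f(x_k) \leq \rho_k \P(x_k) = O(s^{5/3})$. The other assertions follow from Lemma~\ref{lem:mult}.
\end{proof}

The next lemma extracts from Step~3 an inequality on the whole critical cone.

\begin{lemma} \label{lem:tilt}
Suppose that $\{w_k\}$ is bounded and $(x_k,\xi_k) \to (\bar x,a)$ along $\K$. Suppose also that $\bar x$ satisfies EBC and
\begin{align} \label{eq:liminf}
f(\bar x) = \liminf_{k \to \infty} f(x_k),
\end{align}
where the lower limit is taken over the whole sequence. Define $A$ by~\eqref{eq:A} with the least-norm multiplier. Then there is $h \in \R^n$ such that
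\begin{align} \label{eq:VI}
\langle a, h \rangle \geq 0, \qquad \langle A h - a, z \rangle \geq 0 \quad \forall z \in C(\bar x).
\end{align}
\end{lemma}

\begin{proof}
We first prove that $\zeta_k \coloneqq w_k - x_k = O(s)$. The first inequality in~\eqref{eq:step3} reads
\begin{align} \label{eq:descent}
\F_k(w_k) + \tfrac14 \Vert \zeta_k \Vert^4 \leq \F_k(x_k) + s \langle \xi_k, \zeta_k \rangle .
\end{align}
By Lemma~\ref{lem:iter}(b), the right-hand side tends to $f(\bar x)$. In particular, $\varphi_k(\P(w_k))$ is bounded on $\K$. Steps~2 and~4 and Lemma~\ref{lem:bounded}(b) give
\begin{align*}
f(x_{k+1}) \leq \F_{k+1}(x_{k+1}) \leq \F_{k+1}(w_k) \leq \F_k(w_k) + o(1) \leq f(\bar x) - \tfrac14 \Vert \zeta_k \Vert^4 + o(1).
\end{align*}
By~\eqref{eq:liminf}, $\zeta_k \to 0$. The second inequality in~\eqref{eq:step3} gives $\nabla \F_k(w_k) = s \xi_k - \Vert \zeta_k \Vert^2 \zeta_k + O(s^2)$, and $r(w_k) = o(s)$ by Lemma~\ref{lem:bounded}(a). Applying~\eqref{eq:EBC} at $w_k$ and using $x_k = \bar x + o(s)$, we get $\Vert \zeta_k \Vert \leq \kappa ( s + \Vert \zeta_k \Vert^3 ) + o(s)$. Hence $\zeta_k = O(s)$ and $\nabla \F_k(w_k) = s a + o(s)$.

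Lemma~\ref{lem:mult} now applies to $w_k$ and gives
\begin{align*}
- \rho_k \nabla p(c(w_k)) \to \bar\omega, \qquad \E_k(w_k) = \F_k(w_k) + o(s^2), \qquad \nabla \E_k(w_k) = s a + o(s).
\end{align*}
Thus Lemma~\ref{lem:expand} can be used at both $x_k$ and $w_k$, with the same form $q$. Passing to a subsequence, we may assume that $h_k \coloneqq \zeta_k / s \to h$. Inequality~\eqref{eq:descent} and Lemma~\ref{lem:expand}(a) at $x_k$ yield
\begin{align} \label{eq:two}
\tfrac12 s^2 q(h) + o(s^2) \leq \E_k(w_k) - \E_k(x_k) \leq s^2 \langle a, h \rangle + o(s^2).
\end{align}
By Lemma~\ref{lem:expand}(c), $h \in C(\bar x)$.

Let $z \in C(\bar x)$, and note that $x_k + s z = w_k + s (z - h_k)$. Lemma~\ref{lem:expand}(b) at $x_k$ and Lemma~\ref{lem:expand}(a) at $w_k$ give
\begin{align*}
\E_k(x_k) + \tfrac12 s^2 q(z) + o(s^2) \geq \E_k(x_k + s z) \geq \E_k(w_k) + s^2 \langle a, z - h \rangle + \tfrac12 s^2 q(z - h) + o(s^2).
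\end{align*}
Combining this with the left inequality in~\eqref{eq:two}, we obtain $\frac12 q(z) \geq \frac12 q(h) + \langle a, z - h \rangle + \frac12 q(z-h)$. Equivalently, $\langle A h - a, z - h \rangle \geq 0$. The choices $z = 0$ and $z = 2h$ show that $q(h) = \langle a, h \rangle$, and the second part of~\eqref{eq:VI} follows. Finally, \eqref{eq:two} gives $\frac12 \langle a, h \rangle = \frac12 q(h) \leq \langle a, h \rangle$, so $\langle a, h \rangle \geq 0$.
\end{proof}

Randomness enters only through the following lemma.

\begin{lemma} \label{lem:BC}
With probability one, for every accumulation point $\bar x$ of $\{x_k\}$ and every $a \in B(0,1)$, there is $\K$ along which $(x_k,\xi_k) \to (\bar x,a)$.
\end{lemma}

\begin{proof}
Let $U$ and $V$ be open balls with rational centers and radii such that $V$ meets $B(0,1)$, and let $\pi_V > 0$ be the probability that $\xi_k \in V$. Given the history up to Step~2 of iteration $k$, the event $\{ x_k \in U, \, \xi_k \in V \}$ has conditional probability $\pi_V$ if $x_k \in U$, and $0$ otherwise. The conditional Borel-Cantelli lemma~\cite[Theorem~4.3.4]{Du19} states that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. Hence, almost surely, if $x_k \in U$ infinitely often, then $(x_k,\xi_k) \in U \times V$ infinitely often. There are countably many pairs $(U,V)$, so almost surely this holds for all of them. It remains to shrink $U$ to $\bar x$ and $V$ to $a$.
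\end{proof}

We can now prove the main result. Recall from Remark~\ref{rem:well} that its boundedness assumptions hold whenever the function~\eqref{eq:Yam} has bounded level sets for $\gamma = \gamma_0$.

\begin{theorem} \label{thm:main}
Let $\{x_k\}$ and $\{w_k\}$ be generated by Algorithm~\ref{algo}, and put $(y_k,Z_k) \coloneqq \omega_k(x_k)$ and $\varepsilon_k \coloneqq s_k^2$.
\begin{itemize}
\item[(i)] For every realization of $\{\xi_k\}$, every accumulation point $\bar x$ of $\{x_k\}$ is both a CAKKT2 point and an AKKT2 point. If $x_k \to \bar x$ along $\K$, then $\{(x_k,y_k,Z_k,\varepsilon_k)\}_{k \in \K}$ is a CAKKT2 sequence. Moreover, $\Vert (y_k,Z_k) \Vert_* \, r(x_k) \to 0$ along $\K$, and \eqref{eq:curv} holds for all $h \in T(x_k)$.
\item[(ii)] The following holds with probability one. If $\{w_k\}$ is bounded, then every accumulation point $\bar x$ of $\{x_k\}$ that satisfies EBC and~\eqref{eq:liminf} is a KKT point at which SOSC holds with the least-norm multiplier $\bar\omega$. In particular, $\bar x$ is a strict local minimizer of~\eqref{NSDP} with quadratic growth. Moreover, $(y_k,Z_k) \to \bar\omega$ along every subsequence on which $x_k \to \bar x$.
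\item[(iii)] If $\{x_k\}$ is bounded, then some accumulation point satisfies~\eqref{eq:liminf}. If in addition each accumulation point satisfies RCQ or EBC, then $\{f(x_k)\}$ converges, and so every accumulation point satisfies~\eqref{eq:liminf}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:iter}(a), $\bar x$ is feasible, and Lemma~\ref{lem:bounded}(a) gives $\Vert \omega_k \Vert_* r(x_k) \to 0$. We have $G(x_k) Z_k = Z_k G(x_k) = - \mu_k(x_k) [-G(x_k)]_+^4$. Hence, by~\eqref{eq:norms},
\begin{align*}
\Vert G(x_k) Z_k \Vert \leq \mu_k(x_k) \tr( [-G(x_k)]_+^4 ) \leq \Vert \omega_k \Vert_* r(x_k) \to 0 .
\end{align*}
Lemma~\ref{lem:second} and~\eqref{eq:step2} show that $\nabla_x L(x_k,\omega_k) \to 0$ and that \eqref{eq:curv} holds on $T(x_k)$. This subspace contains $S(x_k,\bar x)$ for large $k \in \K$, so the sequence is a CAKKT2 sequence.

For AKKT2, choose common orthonormal eigenbases of $G(x_k)$ and $Z_k$, and pass to a subsequence on which they converge. The limit is an eigenbasis of $G(\bar x)$. If an eigenvalue of $G(x_k)$ has a positive limit, the corresponding eigenvalue of $Z_k$ vanishes for large $k$.

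(ii) We work on the event of Lemma~\ref{lem:BC}. The KKT property and the convergence of the multipliers are contained in Lemma~\ref{lem:iter}(b). Define $A$ and $q$ by~\eqref{eq:A}.

We first show that $q \geq 0$ on $C(\bar x)$. Take $z \in C(\bar x)$, scaled so that $\Vert A z \Vert \leq 1$, and put $a \coloneqq - A z$. By Lemmas~\ref{lem:BC} and~\ref{lem:tilt}, some $h$ satisfies~\eqref{eq:VI}. Since $A$ is symmetric,
\begin{align*}
0 \leq \langle A h - a, z \rangle = - \langle a, h \rangle + q(z) \leq q(z).
\end{align*}

Next, let $z \in C(\bar x)$ satisfy $q(z) = 0$. We show that $z = 0$. Take $\K$ along which $x_k \to \bar x$, and let $h_k$ minimize $\E_k(x_k + s h) + s^2 \Vert h - z \Vert^2$ over $h \in B(z,1)$. We may assume that $h_k \to h$. Comparison with the value at $z$ and Lemma~\ref{lem:expand}(b) give
\begin{align*}
\E_k(x_k + s h_k) + s^2 \Vert h_k - z \Vert^2 \leq \E_k(x_k + s z) \leq \E_k(x_k) + o(s^2).
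\end{align*}
By Lemma~\ref{lem:expand}(c), $h \in C(\bar x)$ and $r(x_k + s h_k) = o(s)$. By Lemma~\ref{lem:expand}(a) and $\nabla \E_k(x_k) = o(s)$, we also have $\frac12 q(h) + \Vert h - z \Vert^2 \leq 0$. Since $q(h) \geq 0$, it follows that $h = z$. Thus $h_k$ is interior to $B(z,1)$ for large $k$, and therefore
\begin{align*}
\nabla \E_k(x_k + s h_k) = - 2 s (h_k - z) = o(s).
\end{align*}
Now \eqref{eq:EBC} with $\mu = \rho_k$ gives $x_k + s h_k = \bar x + o(s)$. As $x_k = \bar x + o(s)$, we conclude that $z = \lim h_k = 0$. Hence SOSC holds, and Lemma~\ref{lem:growth} gives quadratic growth.

(iii) The first claim follows from compactness. For the second, we show that $\{\omega_k\}$ is bounded. Otherwise there is a subsequence with $x_k \to \bar x$, $\Vert \omega_k \Vert \to \infty$, and $\omega_k / \Vert \omega_k \Vert \to \omega = (y,Z) \neq 0$. By Lemma~\ref{lem:iter}(b), EBC fails at $\bar x$, so RCQ holds there. However, $\D c(\bar x)^* \omega = 0$, $Z \succeq O$, and $\langle Z, G(\bar x) \rangle = 0$. Thus $\langle \omega, \cdot \rangle \leq 0$ on $c(\bar x) + \D c(\bar x) \R^n - \{0\} \times \S^d_+$, which contradicts RCQ.

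The values $\varphi_k(\P(x_k)) \leq \E_k(v_k) - f(x_k)$ are bounded as well. Lemma~\ref{lem:bounded}(c), applied to the whole sequence, gives $r(x_k) = O(s_k^{5/3})$. By Steps~2 and~4,
\begin{align*}
f(x_{k+1}) \leq \F_{k+1}(x_k) \leq f(x_k) + \rho_{k+1} \P(x_k) = f(x_k) + O(s_k^{5/3}).
\end{align*}
Since $\sum_k s_k^{5/3} < \infty$ and $\{f(x_k)\}$ is bounded below, $\{f(x_k)\}$ converges.
\end{proof}

\begin{remark}
Item~(i) contains both conclusions of~\cite[Theorem~2]{Ya25}, without the Polyak-\L ojasiewicz inequality. Its proof remains valid if Step~3 is replaced by $w_k \coloneqq x_k$ and $s_k^2$ is replaced by any positive null sequence. Thus one deterministic subproblem per iteration suffices for~(i). Unlike in~\cite{Ya25}, the penalty parameter is increased at every iteration. Item~(ii) is asymptotic and gives no bound on the number of iterations. The useful directions $\xi_k$ may have very small probability, which is consistent with the NP-hardness of testing local optimality~\cite{MK87}.
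\end{remark}

We close by showing that neither (i) nor (ii) holds for~\cite[Algorithm~1]{Ya25}. In the next two examples, $x_k$ and $\gamma_k$ refer to that method. It starts from a feasible point $x_0$ and computes an approximate second-order stationary point $x_{k+1}$ of $\Phi(\,\cdot\,;\gamma_k)$ by descent. The point $x_{k+1}$ is the next starting point if $\Phi(x_{k+1};\gamma_k) \leq f(x_0)$. For $k \geq 1$, the parameter $\gamma_k$ is multiplied by $\theta$ unless the infeasibility has decreased by a fixed factor. We call a run \emph{admissible} if each $x_{k+1}$ passes the second-order stopping test and has a value of $\Phi(\,\cdot\,;\gamma_k)$ no larger than that of its starting point. These are the only properties of the inner solver used in~\cite{Ya25}.

\begin{example}[The Polyak-\L ojasiewicz inequality cannot be deleted from~\cite{Ya25}]
We use an oscillating constraint, as was done for a related purpose in~\cite{AMS10}. Let $x = (a,b) \in \R^2$, $d = 1$, and $\beta \coloneqq 24 \pi / \log \theta$. There are no equality constraints, and
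\begin{align*}
f(x) = \tfrac12 (b+1)^2, \qquad G(x) = - \psi(a) \exp(-b), \qquad \psi(a) = \alpha |a|^3 \exp \Big( - \frac{6}{\beta} \sin( \beta \log |a| ) \Big), \quad \psi(0) = 0 .
\end{align*}
Since $\psi'(a) = O(a^2)$ and $\psi''(a) = O(|a|)$, the data are of class $C^2$. The points $a_j \coloneqq \exp( (\pi/3 - 2 \pi j)/\beta )$ are strict local minimizers of $\psi$, and $\psi(a_j)^4 = \theta^{-j} \psi(a_0)^4$. Choose $\alpha > 0$ so that $\gamma_0 \psi(a_0)^4 = 1$. Then $(a_j,0)$ is a strict local minimizer of $\Phi(\,\cdot\,;\theta^j \gamma_0)$ with value $3/4$.

Take $x_0 = (0,1)$, and let $x_{k+1} = (a_j,0)$ when $\gamma_k = \theta^j \gamma_0$. The starting values of the subproblems are $2$, $3/4$, or $1/2 + \theta/4$, so the run is admissible. Whenever the parameter is repeated, so is the infeasible iterate, and the parameter is then increased. Hence $\gamma_k \to \infty$ and $x_k \to (0,0)$.

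On the other hand, $\partial L / \partial b = b + 1 + Z G(x)$. By~\eqref{eq:CAKKT}, every CAKKT point has $b = -1$. Thus the limit $(0,0)$ is not a CAKKT point for any choice of sequences. By Theorem~\ref{thm:main}(i) and Remark~\ref{rem:well}, every run of Algorithm~\ref{algo} converges to the global minimizer $(0,-1)$.
\end{example}

\begin{example}[The limit in~\cite{Ya25} can be a maximizer satisfying EBC] \label{ex:max}
This is a simple instance of the phenomenon in~\cite{AS18,GT99}. Let $n = d = 1$, $f(x) = x^4 - x^2$, $G(x) = x$, and $x_0 = 0$, with no equality constraints. The point $x_{k+1} = - \sqrt{2/(4+\gamma_k)}$ minimizes $\Phi(\,\cdot\,;\gamma_k)$ over $(-\infty,0]$, so these points form an admissible run. As above, $\gamma_k \to \infty$. Hence $x_k \to 0$, which is a strict local maximizer.

The multiplier estimates are positive, so this run also satisfies the strong sequential conditions of~\cite{FHS23,LYFY25}, whose test sets reduce to $\{0\}$. EBC holds at $0$, because $r(x) = |x|$ for $x < 0$, while $\nabla \P(x) = 0$ and $|f'(x)| \geq x$ for $0 \leq x \leq 1/2$. RCQ holds at every feasible point, and the only KKT points are $0$ and $1/\sqrt2$. By Theorem~\ref{thm:main}, Algorithm~\ref{algo} converges with probability one to the global minimizer $1/\sqrt2$.
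\end{example}

\section{Conclusion} \label{sec:conclusion}
We have strengthened the convergence theorem of~\cite{Ya25} while keeping its unconstrained $C^2$ subproblems. A logarithmic term makes every accumulation point a CAKKT2 point for arbitrary $C^2$ data. A vanishing random linear term ensures that, almost surely, the best accumulation points are strict local minimizers whenever they satisfy the error bound, without a CQ or strict complementarity. It remains open whether the second result has a counterpart under a H\"older error bound, and whether it extends to augmented Lagrangian methods with a bounded penalty parameter.

\end{document}
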